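# Scale-Independent Markov Approximation of Block-Spin Ising Fields, Including the Critical Point in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Markov random field (MRF) generally ceases to be local when it is coarsened. Multiresolution methods nevertheless use one neighborhood at all resolutions. This practice is justified here, in the sense of relative entropy per coarse site, for the nearest-neighbor Ising ferromagnet without external field on $\mathbb Z^d$, $d\ge2$. Let the field be coarsened by a Gaussian or Kadanoff transformation with blocks of any side $L$ and bounded signal-to-noise ratio. The coarse field is then approximated by an MRF with neighborhoods of radius $2r$, with error $O(1/r)$, or $O(\log r/r)$ if $d=3$. The bound is uniform in $L$ and in the inverse temperature $\beta\le\beta_c$, critical point included. For $\beta>\beta_c$ it holds in the plus state, with a constant depending on $\beta$. The majority rule obeys a similar bound with a smaller power of $r$. For the Gaussian transformation, the gradient of the renormalized Hamiltonian is shown to be approximately local uniformly in $L$, in mean square and on average over the noise level. A tree model with bounded state dimension is constructed that is accurate at all resolutions at once. The main tool is an inequality for zero-field Ising ferromagnets on arbitrary graphs: the mutual information between observations of two site sets in Gaussian noise is at most the trace norm of their cross-covariance.

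**Index Terms**—Markov random fields, multiresolution modeling, renormalization group, critical Ising model, mutual information, area law.

## I. Introduction

Multiresolution algorithms replace a Markov random field (MRF) by a sequence of coarser fields, each site of which summarizes a block of the original lattice. This is the principle of the renormalization group in statistical physics and of its use in image analysis [2]. The coarse fields are tractable only if they can be specified locally. Pérez and Heitz [1] viewed them as restrictions of a larger MRF and showed that, under nondegeneracy conditions, the usual transformations yield a field whose minimal graph is complete. Exact locality can be saved by keeping whole block boundaries as state variables [3], but the state dimension then grows with the scale.

In practice the coarse field is truncated to a fixed neighborhood. The question left by [1] is whether this can be done with an error that does not deteriorate as the blocks grow. The Markov property does not answer it. That property bounds the information exchanged across a surface by the number of *fine* sites on it [8]. For blocks of side $L$ in dimension $d$, this only guarantees that a radius of order $L^{d-1}$ coarse sites is enough. This growth has been proposed as an explanation of the difficulties of real-space renormalization [9], and Section IV-D shows that it cannot be avoided for general planar MRF's.

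Rigorous work has mostly asked whether the coarse field is Gibbsian. It often is not at low temperature [4]. Positive results concern particular transformations of the planar Ising model near the critical point [5], strongly mixing fields [6], and small perturbations of Gaussian fields [7]. Information-theoretic criteria for short-range coarse Hamiltonians are studied in [10], and hierarchical models in [11]. Recent multiscale generative models take locality of the action as a hypothesis [12]. We know of no earlier locality estimate, uniform in the block size, for the critical Ising model in dimension three or four.

Such an estimate is proved here for the zero-field nearest-neighbor ferromagnet. For the two stochastic transformations examined in [1, eqs. (22), (25)], at bounded signal-to-noise ratio, the information between adjacent boxes is bounded by a constant times the number of *coarse* sites on their interface, up to a logarithm when $d=3$ (Theorem 2). Consequently, for any tolerance on the relative entropy per site, a single neighborhood serves for all block sizes and all $\beta\le\beta_c$. This is a statement about typical configurations. It does not assert Gibbsianness or exponential decay of the coarse interactions.

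The difficulty is that conditioning on block sums destroys ferromagnetism. We avoid it by realizing the coarse field as a function of a larger field, in which each spin is observed separately in very strong noise. Conditioning on that field only adds external fields, which are controlled by the inequality of Ding, Song, and Sun [13]. The combination of this inequality with Gaussian observations is due to Bauerschmidt and Dagallier [15], who used it for logarithmic Sobolev inequalities. Our bound on the mean posterior covariance is a standard one in stochastic localization [16], [17]. The new step is the trace-norm inequality of Theorem 1. Reflection positivity evaluates the trace norm, and the sliding-scale infrared bound of Aizenman and Duminil-Copin [14] then removes the dependence on $L$ without any knowledge of critical exponents.

Section II fixes the terminology and reduces Markov approximation to a bound on mutual information. Section III proves that bound. Section IV treats the majority rule, the renormalized Hamiltonian, models on trees, and a counterexample outside the Ising class. Section V lists open questions.

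## II. Ising Fields and Block Transformations

### A. The Fine Field

Logarithms are natural. We write $H$, $I$, and $D(\cdot\|\cdot)$ for entropy, mutual information, and relative entropy, and $h(p)\le2\sqrt p$ for the binary entropy. Distances are taken in the sup norm. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d$.

A *zero-field ferromagnet* on a finite graph is a $\{-1,1\}$-valued field with probabilities proportional to $\exp\sum_{\{x,y\}}J_{xy}X_xX_y$, where $J_{xy}\ge0$. We use the following result.

* **(F1)** If arbitrary real external fields are added to a zero-field ferromagnet, the covariance of $X_x$ and $X_y$ is nonnegative and at most its zero-field value. These are the FKG inequality [18] and [13, Corollary 1.3].

Except in Sections III-A and IV-D, $X$ is the plus state of the zero-field model on $\mathbb Z^d$, $d\ge2$, with $J_{xy}=\beta$ for nearest neighbors. For $\beta\le\beta_c$ the Gibbs state is unique [19], so $X$ is centered and is also the limit of free boxes. Put
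$$G(x)=\operatorname{Cov}(X_0,X_x),\qquad \chi_m=\sum_{|x|\le m}G(x).$$
For $\beta\le\beta_c$ the following facts hold.

* **(F2)** *Reflection positivity* [18, Ch. 10]. Let $x^*=(-1-x_1,x_2,\dots,x_d)$. The matrix $G(x-y^*)$, indexed by sites with $x_1,y_1\ge0$, is positive semidefinite.
* **(F3)** *Monotonicity* [20]. If $\|x\|_1\le m$, then $G(me_1)\le G(x)$.
* **(F4)** *Sliding-scale infrared bound* [14, Theorem 5.6]. If $d\ge3$ and $1\le \ell\le m$, then $\chi_m/m^2\le C\chi_\ell/\ell^2$.
* **(F5)** *Lebowitz' inequality* [21]. If $\xi,\xi'$ are nonnegative linear combinations of spins, then $\operatorname{Cov}(\xi^2,\xi'^2)\le2(\mathrm E\,\xi\xi')^2$.

In [14] the constant in (F4) is $C/\beta$. For $\beta\le1/(4d)$, the high-temperature bound $1\le\chi_m\le\sum_k(2d\beta)^k\le2$ gives (F4) directly, so the constant can be taken independent of $\beta$.

Away from the critical point we use one more fact.

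* **(F6)** For $\beta\ne\beta_c$, $G$ decays exponentially, at a rate depending on $\beta$. See [22, Theorem 1.1] and the earlier results listed after it.

### B. The Coarse Field

Fix $L\ge1$. With each coarse site $i\in\mathbb Z^d$ associate
$$B_i=Li+\{0,\dots,L-1\}^d,\qquad S_i=\sum_{x\in B_i}X_x,\qquad V_L=\operatorname{Var}S_i .$$

*Definition 1:* A *block transformation* produces variables $Y_i$ that are independent given $X$, each drawn from $X_{B_i}$ by the same kernel. We put $\kappa=I(Y_i;X)$.

*Definition 2:* The transformation is *soft, with signal-to-noise ratio at most $s$*, if $Y_i$ is a possibly randomized function of $(S_i+\sqrt{W_i}\,Z_i,\,W_i)$. Here the $Z_i$ are standard Gaussian, the $W_i>0$ are identically distributed, all these variables are independent of each other and of $X$, and
$$V_L\,\mathrm E[1/W_i]\le s .$$

For a soft transformation, the capacity bound for the Gaussian channel gives
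$$\kappa\le\tfrac12\mathrm E\log(1+V_L/W_i)\le s/2. \tag{1}$$
Bounding $s$ is the usual normalization of renormalization theory: block sums are scaled to unit variance before a fixed kernel is applied.

The *Gaussian transformation* $Y_i=L^{-d}S_i+\sigma Z_i$ is soft, with $s=V_L/(L^{2d}\sigma^2)$.

The *Kadanoff transformation* draws $Y_i=\pm1$ with probability proportional to $e^{\rho Y_iS_i}$. Equivalently, $Y_i$ is the sign of $2\rho S_i$ plus a standard logistic variable. A logistic variable has the form $\sqrt{W'}Z$ [25], where $W'=2\sum_{k\ge1}E_k/k^2$ and the $E_k$ are independent unit exponentials. Indeed, both have characteristic function $\prod_k(1+u^2/k^2)^{-1}=\pi u/\sinh\pi u$. Moreover,
$$\mathrm E[1/W']=\int_0^\infty \mathrm E\,e^{-u^2W'/2}\,u\,du=\frac{7\zeta(3)}{2\pi^2}<\frac12 .$$
This transformation is therefore soft, with $s=2\rho^2V_L$.

At $\beta_c$ the block sums do not become independent as $L$ grows. Simon's bound $\chi_m\ge m$ [27] gives $V_L\ge cL^{d+1}$, whereas asymptotically uncorrelated blocks would force $V_{2L}/V_L\to2^d$.

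### C. Markov Approximation

Let $\Lambda_N=\{0,\dots,N-1\}^d$, and let $P_N$ be the law of $Y_{\Lambda_N}$. Order $\Lambda_N$ lexicographically. Given an integer $r\ge1$, let $\pi(i)$ be the set of predecessors of $i$ at distance less than $r$. Define
$$Q_{N,r}(dy)=\prod_{i\in\Lambda_N}\Pr\{Y_i\in dy_i\mid Y_{\pi(i)}=y_{\pi(i)}\}. \tag{2}$$
This is an MRF with neighborhoods of radius $2r$. Away from the border, its factors are translates of a single kernel, which does not depend on $N$.

The *cells* are the nonempty sets $(rj+\Lambda_r)\cap\Lambda_N$, $j\in\mathbb Z^d$. Let $T(N,r)$ be the relative entropy of $P_N$ with respect to the product of its marginals on the cells.

*Definition 3:* Two sets of coarse sites are *facing boxes of size $n$* if, up to a translation and a permutation of coordinates, they are
$$A=\{0,\dots,n-1\}\times F,\qquad A'=\{-n,\dots,-1\}\times F,$$
where $F\subset\mathbb Z^{d-1}$ is a box with sides at most $2n$.

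Put $\lambda(n)=\log(2n)$ if $d=3$, and $\lambda(n)=1$ otherwise.

*Proposition 1:* For every block transformation and all $N,r\ge1$:

1. $D(P_N\|Q_{N,r})\le T(N,r)$.
2. $T(N,r)\le CN^dL^{d-1}/r$.
3. If $I(Y_A;Y_{A'})\le b\,n^{d-1}\lambda(n)$ for all $n$ and all facing boxes of size $n$, then $T(N,r)\le Cb\,N^d\lambda(r)/r$.

*Proof:* By the chain rule,
$$D(P_N\|Q_{N,r})=\sum_iI(Y_i;Y_{<i}\mid Y_{\pi(i)}).$$
Each term can only increase if $\pi(i)$ is replaced by a subset. Taking the predecessors of $i$ in its own cell turns the sum into $T(N,r)$. This proves 1).

Since $T(N,r)=0$ for $N\le r$, assume $N>r$. There are at most $(2N/r)^d$ cells, and $T(N,r)$ is the sum of the informations between each cell and the preceding ones. By data processing and the Markov property of $X$, each of these is at most the entropy of the fine spins on the inner boundary of the cell. That entropy is at most $2d(rL)^{d-1}\log2$. This proves 2).

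If $r$ divides $m$, the chain rule gives $T(2m,r)=2^dT(m,r)+T(2m,m)$. Halving $\Lambda_{2m}$ in each direction in turn expresses $T(2m,m)$ as a sum of $2^d-1$ informations between facing boxes of size $m$. Hence
$$\frac{T(2^kr,r)}{(2^kr)^d}\le Cb\sum_{j\ge0}\frac{\lambda(2^jr)}{2^jr}\le Cb\,\frac{\lambda(r)}r .$$
For general $N$, choose $k$ with $N\le2^kr<2N$. Data processing gives $T(N,r)\le T(2^kr,r)$, which proves 3). ∎

The two layers of sites along the interface can be discarded at small cost. Adding a site $i$ to one of two disjoint sets $A_1,A_2$, neither containing $i$, raises $I(Y_{A_1};Y_{A_2})$ by at most $I(Y_i;Y_{A_1\cup A_2})\le I(Y_i;X)=\kappa$. Therefore, with $A_\circ=\{1,\dots,n-1\}\times F$ and $A'_\circ=\{-n,\dots,-2\}\times F$,
$$I(Y_A;Y_{A'})\le2\kappa|F|+I(Y_{A_\circ};Y_{A'_\circ}). \tag{3}$$
Let $\Delta$ be the union of the blocks of $A_\circ$. The union of the blocks of $A'_\circ$ is its mirror image $\Delta^*$. If $n=1$ both sets are empty and the last term of (3) vanishes.

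## III. Approximate Locality at All Resolutions

### A. An Information Inequality on an Arbitrary Graph

The trace norm $\|\Gamma\|_*$ of a matrix is the sum of its singular values.

*Theorem 1:* Let $X$ be a zero-field ferromagnet on a finite graph, and let $A,B$ be disjoint site sets. Let $U_x=\sqrt{t_x}\,X_x+Z_x$, where $t_x>0$ and the $Z_x$ are independent standard Gaussian variables, independent of $X$. Then
$$I(U_A;U_B)\le\|\Gamma\|_*,\qquad \Gamma=\big(\sqrt{t_xt_y}\;\mathrm E[X_xX_y]\big)_{x\in A,\,y\in B}. \tag{4}$$

*Proof:* For $a,b\in[0,1]$, put $\tau_x=at_x$ on $A$ and $\tau_x=bt_x$ on $B$. Consider the observations $\sqrt{\tau_x}X_x+Z_x$, $x\in A\cup B$. Let $\psi(a,b)$ be the information they carry about $X$, and let $K$ be the covariance matrix of $X_{A\cup B}$ given them. Since $U_A$ and $U_B$ are independent given $X$,
$$I(U_A;U_B)=\psi(1,0)+\psi(0,1)-\psi(1,1),\qquad\psi(0,0)=0 .$$

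The derivative of the information with respect to $\tau_x$ is $\frac12\mathrm EK(x,x)$ [23]. The derivative of $\mathrm EK(x,x)$ with respect to $\tau_y$ is $-\mathrm E[K(x,y)^2]$ [24]. To see the latter, note that raising $\tau_y$ by $\delta$ is equivalent to adding an observation $\sqrt\delta X_y+Z'$ with independent noise. This moves the posterior mean of $X_x$ by $\sqrt\delta K(x,y)Z'+O(\delta)$ in $L^2$, and the mean-square error drops by the mean square of the move. It follows that
$$I(U_A;U_B)=\frac12\int_0^1\!\!\int_0^1\sum_{x\in A,\,y\in B}t_xt_y\,\mathrm E[K(x,y)^2]\,da\,db. \tag{5}$$

We bound the two factors $K(x,y)$ in different ways. Because $X_x^2=1$, the posterior law is the original ferromagnet with external fields added. By (F1), $0\le K(x,y)\le\mathrm E[X_xX_y]$, so
$$\mathrm E[K(x,y)^2]\le\mathrm E[X_xX_y]\;\mathrm EK(x,y). \tag{6}$$

Next let $a,b>0$. Dividing each observation by $\sqrt{\tau_x}$ gives an estimator of $X_{A\cup B}$ with error covariance $\operatorname{diag}(1/\tau_x)$. The posterior mean has error covariance $\mathrm EK$, which is minimal in the positive semidefinite order. Hence the matrix
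$$\tilde K(x,y)=\sqrt{\tau_x\tau_y}\,\mathrm EK(x,y)$$
has its spectrum in $[0,1]$. Its $A\times B$ block is also a block of $\tilde K-\frac12\mathrm{Id}$, and so has operator norm at most $\frac12$.

By (6) and the duality of the trace and operator norms, the sum in (5) is at most
$$\frac1{\sqrt{ab}}\sum_{x\in A,\,y\in B}\Gamma(x,y)\tilde K(x,y)\le\frac{\|\Gamma\|_*}{2\sqrt{ab}} .$$
The integral of $(ab)^{-1/2}$ over the unit square is $4$, and (4) follows. ∎

Both sides of (4) are continuous in the law of $X_{A\cup B}$. The inequality thus also holds for finite subsets of $\mathbb Z^d$ when $\beta\le\beta_c$.

### B. Dimension Three and Higher, Up to the Critical Point

*Lemma 1:* Let $d\ge3$, $\beta\le\beta_c$, and $m\ge L\ge1$. Then
$$G(me_1)\le C\,V_L\,L^{-d-2}\,m^{2-d},\qquad V_m\le C(m/L)^{d+2}\,V_L .$$

*Proof:* Let $\ell=\max(1,\lfloor L/2\rfloor)$. We have $V_L=\sum_xG(x)\prod_k(L-|x_k|)_+$ and $G\ge0$, so $\chi_\ell\le CV_L/L^d$. (For $L=1$, use $\chi_1\le3^d$ and $V_1=1$.) By (F4),
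$$\chi_m\le Cm^2V_L\,L^{-d-2}.$$
Finally, $G(me_1)\le C\chi_m/m^d$ by (F3), and $V_m\le m^d\chi_m$. ∎

*Theorem 2:* Let $d\ge3$ and $\beta\le\beta_c$. Let $Y$ be obtained by a soft transformation with any block side $L$ and signal-to-noise ratio at most $s$. Then facing boxes of size $n$ satisfy
$$I(Y_A;Y_{A'})\le C\,s\,n^{d-1}\lambda(n), \tag{7}$$
and, for all $N,r\ge1$,
$$\frac{D(P_N\|Q_{N,r})}{N^d}\le\frac{T(N,r)}{N^d}\le C\,s\,\frac{\lambda(r)}r. \tag{8}$$
The constant $C$ depends only on $d$.

*Proof:* We first realize $Y$ through observations of single spins. Given $W=(W_i)$, put $t_x=L^d/W_i$ for $x\in B_i$, and define $U$ as in Theorem 1. Then $\sum_{x\in B_i}U_x/\sqrt{t_x}$ equals $S_i$ plus a Gaussian noise of variance $W_i$, independently over the blocks. So $Y_i$ may be taken to be a randomized function of $(U_{B_i},W_i)$. The $W_i$ are independent of each other and of $X$, so data processing and the chain rule give
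$$I(Y_{A_\circ};Y_{A'_\circ})\le I(U_\Delta;U_{\Delta^*}\mid W). \tag{9}$$

Fix $W$ and apply Theorem 1 to $\Delta$ and $\Delta^*$. After indexing both sets by $\Delta$, we have $\Gamma=D_1RD_2$, where
$$R(x,y)=G(x-y^*),\qquad D_1=\operatorname{diag}(\sqrt{t_x}),\qquad D_2=\operatorname{diag}(\sqrt{t_{x^*}}).$$
By (F2), $R$ is positive semidefinite. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
$$\|\Gamma\|_*\le\|D_1R^{1/2}\|_{\rm HS}\,\|R^{1/2}D_2\|_{\rm HS}\le\frac12\sum_{x\in\Delta}(t_x+t_{x^*})\,G\big((2x_1+1)e_1\big).$$

Now average over $W$, using $\mathrm Et_x\le sL^d/V_L$. For each $j=1,\dots,n-1$, the set $\Delta$ has $|F|L^d$ sites with $jL\le x_1<(j+1)L$. By Lemma 1, the value of $G$ attached to each of them is at most $CV_LL^{-2d}j^{2-d}$. The right side of (9) is therefore at most
$$\frac{sL^d}{V_L}\cdot|F|L^d\cdot\frac{CV_L}{L^{2d}}\sum_{j=1}^{n-1}j^{2-d}\le Cs|F|\lambda(n).$$
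Both $L$ and the unknown variance $V_L$ have canceled. Together with (1) and (3), this proves (7). Proposition 1 then gives (8). ∎

### C. Planar and Noncritical Fields

In the remaining cases, known mixing estimates decouple the fine field itself across a corridor of width $L$. The arguments are of a standard kind and apply to arbitrary kernels.

*Proposition 2:* Suppose either that $d=2$ and $\beta\le\beta_c$, or that $d\ge2$ and $\beta\ne\beta_c$. For every block transformation and all facing boxes of size $n$,
$$I(Y_A;Y_{A'})\le C'(1+\kappa)\,n^{d-1}.$$
The constant $C'$ is absolute in the first case. It depends only on $d$ and $\beta$ in the second.

*Proof:* By (3), it suffices to prove $I(X_\Delta;X_{\Delta^*})\le C'n^{d-1}$ for $n\ge2$. Let $\Pi$ be the set of sites at distance exactly $L$ from $\Delta$. It separates $\Delta$ from $\Delta^*$, lies at distance at least $L$ from both, and has at most $C(nL)^{d-1}$ sites.

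*1) The case $d=2$, $\beta\le\beta_c$.* Work in a large free square, which will tend to $\mathbb Z^2$. Delete the edges inside $\Delta$ and inside $\Delta^*$. Let $\phi$ be the random-cluster measure [28] with parameters $p=1-e^{-2\beta}$ and $q=2$ on the resulting graph, with all of $\Delta\cup\Delta^*$ wired together. Then
$$\Pr\{X_\Delta=\xi,\;X_{\Delta^*}=\xi'\}\ \propto\ w(\xi)\,w(\xi')\,\phi(\mathcal E_{\xi,\xi'}).$$
Here $w$ is the Boltzmann weight of the deleted edges, and $\mathcal E_{\xi,\xi'}$ is the decreasing event that no open path joins two opposite prescribed spins.

Let $\phi^0$ be $\phi$ conditioned on all edges touching $\Pi$ being closed. Let $\alpha$ be the $\phi$-probability that no open path joins $\Pi$ to $\Delta\cup\Delta^*$. We claim that
$$\alpha\,\phi^0(\mathcal E_{\xi,\xi'})\le\phi(\mathcal E_{\xi,\xi'})\le\phi^0(\mathcal E_{\xi,\xi'}). \tag{10}$$
The upper bound is the FKG inequality. For the lower bound, condition on the set of sites connected to $\Pi$, and suppose that it avoids $\Delta\cup\Delta^*$. The event $\mathcal E_{\xi,\xi'}$ then depends only on the edges not touching that set. These edges are distributed as if all the others were closed, so their law is dominated by $\phi^0$. This proves (10).

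Under $\phi^0$ the two sides of $\Pi$ are independent, so $\phi^0(\mathcal E_{\xi,\xi'})$ factorizes in $\xi$ and $\xi'$. By (10), the law of $(X_\Delta,X_{\Delta^*})$ is at most $1/\alpha$ times a product law. Hence $I(X_\Delta;X_{\Delta^*})\le\log(1/\alpha)$.

If $L\ge4$, cover $\Pi$ by $Cn$ squares of radius $k=\lfloor L/4\rfloor$ centered on $\Pi$. At $\beta_c$, the probability that such a square is not joined to the boundary of the concentric square of radius $2k$ is at least $c$, under any boundary condition [29]. By monotonicity the same holds for $\beta\le\beta_c$. The FKG inequality gives $\alpha\ge e^{-Cn}$. If $L<4$, the same bound follows by closing the $O(n)$ edges that touch $\Pi$.

*2) The case $\beta\ne\beta_c$.* Constants may now depend on $\beta$. Let $m_k$ be the mean of $X_0$ in $[-k,k]^d$ with plus boundary condition. Add to the infinite-volume state an external field $g\ge0$ on the sites with $|y|=k$. For $g=4d\beta$ this field outweighs any exterior configuration, so the mean of $X_0$ is at least $m_k$. By the GHS inequality [21], that mean is concave in $g$. Using (F6), we get
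$$m_k-\mathrm EX_0\le4d\beta\sum_{|y|=k}G(y)\le Ce^{-ck}.$$

Let $X'$ have the law of $X$ conditioned on $X_\Pi\equiv1$. Then $X'_\Delta$ and $X'_{\Delta^*}$ are independent. A monotone coupling $X'\ge X$ satisfies
$$p_x:=\Pr\{X'_x\ne X_x\}=\tfrac12(\mathrm EX'_x-\mathrm EX_x)\le Ce^{-c\operatorname{dist}(x,\Pi)}.$$
On any finite set, the entropies of $X$ and $X'$ differ by at most the sum of the $h(p_x)$ over that set. Thus
$$I(X_\Delta;X_{\Delta^*})\le2\sum_{x\in\Delta\cup\Delta^*}h(p_x)\le C|\Pi|e^{-cL}\le Cn^{d-1}. \qquad ∎$$

Theorem 2, Propositions 1 and 2, and (1) together cover every dimension and temperature.

*Corollary 1:* Let $d\ge2$ and $\beta\ge0$. For every $L$ and every soft transformation with signal-to-noise ratio at most $s$,
$$D(P_N\|Q_{N,r})\le T(N,r)\le N^d\,\varepsilon_r(s),\qquad \varepsilon_r(s):=C_*(1+s)\frac{\lambda(r)}r. \tag{11}$$
The constant $C_*$ depends only on $d$ if $\beta\le\beta_c$, and only on $d$ and $\beta$ otherwise.

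## IV. Consequences for Multiresolution Models

### A. Majority and Threshold Rules

A *threshold rule* sets $Y_i=1$ if $S_i>\vartheta_i$ and $Y_i=-1$ otherwise, where the $\vartheta_i$ are independent, identically distributed, and independent of $X$. Examples are the majority rule, with ties broken by a fair coin, and the Kadanoff transformation with arbitrary $\rho>0$. These rules have $\kappa\le\log2$, so Proposition 2 applies to them in the plane and at noncritical temperatures. To reach the critical point in higher dimensions, we show that block sums do not concentrate near any threshold.

*Lemma 2:* Let $d\ge3$ and $\beta\le\beta_c$. Let $1\le m\le L$ be an integer and $\ell=\lfloor L/m\rfloor$. Then
$$\sup_{\vartheta\in\mathbb R}\Pr\{|S_0-\vartheta|\le\sqrt{V_\ell}\}\le Cm^{-1/5}.$$

*Proof:* Given the random-cluster configuration $\omega$, the field $X$ assigns independent fair signs to the clusters $\mathcal C$ [28]. Choose $m^d$ disjoint cubes $R_j\subset B_0$ of side $\ell$, and put
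$$\xi_j=\frac{\sum_{x\in R_j}X_x}{\sqrt{V_\ell}},\qquad a_{\mathcal C,j}=\frac{|\mathcal C\cap R_j|}{\sqrt{V_\ell}},\qquad a_{\mathcal C}=\frac{|\mathcal C\cap B_0|}{\sqrt{V_\ell}},$$
$$w_j=\sum_{\mathcal C}a_{\mathcal C,j}^2=\mathrm E[\xi_j^2\mid\omega],\qquad \nu=\sum_{\mathcal C}\min(a_{\mathcal C},1)^2 .$$
By the Kolmogorov–Rogozin inequality [26, Ch. III], a sum $\sum\pm a_{\mathcal C}$ with independent fair signs lies in a given interval of length $2$ with probability at most $C\nu^{-1/2}$. It remains to show that $\nu$ is usually large.

Lemma 1 gives
$$\mathrm E\sum_{\mathcal C}a_{\mathcal C}^2=V_L/V_\ell\le Cm^{d+2}.$$
We have $\mathrm Ew_j=1$, and (F5) gives $\mathrm Ew_j^2\le\mathrm E\xi_j^4\le3$. Since $0\le\mathrm E\xi_j\xi_k\le1$, (F5) also gives
$$\operatorname{Var}\sum_jw_j\le\operatorname{Var}\sum_j\xi_j^2\le2\sum_{j,k}\mathrm E\xi_j\xi_k\le2V_L/V_\ell\le Cm^{d+2}.$$
Put $\gamma=m^{1/5}$. By the inequalities of Chebyshev and Markov, outside an event of probability at most $C/\gamma$,
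$$\sum_jw_j\ge\frac{m^d}2,\qquad\sum_j(w_j+w_j^2)\le\gamma m^d,\qquad\sum_{\mathcal C}a_{\mathcal C}^2\le\gamma m^{d+2}.$$

Assume these three bounds. Since $w^2\le\min(w,1)(w+w^2)$ for $w\ge0$, the Cauchy–Schwarz inequality yields
$$\sum_j\min(w_j,1)\ge\frac{m^d}{4\gamma}.$$
On the other hand,
$$\min(w_j,1)\le\sum_{\mathcal C}\min(a_{\mathcal C,j},1)^2\le\sum_{\mathcal C}a_{\mathcal C,j}\min(a_{\mathcal C},1).$$
Summing over $j$ and applying Cauchy–Schwarz again gives
$$\sum_j\min(w_j,1)\le\sum_{\mathcal C}a_{\mathcal C}\min(a_{\mathcal C},1)\le(\gamma m^{d+2}\nu)^{1/2}.$$
Hence $\nu\ge m^{d-2}/(16\gamma^3)\ge\gamma^2/16$, and the lemma follows. ∎

*Theorem 3:* Let $d\ge3$ and $\beta\le\beta_c$. For every $L$, every threshold rule, and all $N,r\ge1$,
$$D(P_N\|Q_{N,r})\le T(N,r)\le C\,N^d\,r^{-1/(10d+40)}.$$

*Proof:* Let $m=\lfloor r^{1/(d+4)}\rfloor$. If $L<m$, the bound follows from part 2) of Proposition 1.

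Otherwise let $\ell=\lfloor L/m\rfloor$, and define $Y'_i$ by comparing $S_i+\sqrt{V_\ell/m}\,Z_i$ with the same threshold $\vartheta_i$. This transformation is soft, with $s=mV_L/V_\ell\le Cm^{d+3}$. By Lemma 2,
$$p:=\Pr\{Y_i\ne Y'_i\}\le Cm^{-1/5}+\Pr\{|Z_i|\ge\sqrt m\}\le Cm^{-1/5}.$$
On any finite set, the entropies of $Y$ and $Y'$ differ by at most $h(p)$ per site. The values of $T(N,r)$ for the two fields thus differ by at most $2N^dh(p)$. Theorem 2 applied to $Y'$ gives
$$T(N,r)/N^d\le Cm^{-1/10}+Cm^{d+3}\lambda(r)/r\le Cr^{-1/(10d+40)}. \qquad ∎$$

### B. The Renormalized Hamiltonian

The model (2) conditions each site on its predecessors. Relaxation algorithms instead condition each site on all the others, and we now bound the error made by truncating that dependence.

Write the Gaussian transformation with signal-to-noise ratio $u$ as
$$Y_i=\sqrt u\,M_i+Z_i,\qquad M_i=(S_i-\mathrm ES_i)/\sqrt{V_L}.$$
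For a finite set $\Lambda\ni0$, the renormalized Hamiltonian $\mathcal H_\Lambda$ is minus the logarithm of the density of $Y_\Lambda$. Differentiating this Gaussian mixture gives
$$\frac{\partial\mathcal H_\Lambda}{\partial y_0}(Y_\Lambda)=Y_0-\sqrt u\;\mathrm E[M_0\mid Y_\Lambda]. \tag{12}$$
This derivative determines the conditional law of $Y_0$ given the other sites of $\Lambda$. Denote it by $\Phi_r^u$ when $\Lambda=\{|j|<r\}$. By martingale convergence, $\Phi^u_r$ tends in $L^2$ to a limit $\Phi^u$, the gradient at the origin of the infinite-volume Hamiltonian. If $Y$ were Markov with neighborhoods of radius less than $r$, we would have $\Phi^u=\Phi_r^u$.

*Theorem 4:* Let $d\ge2$ and $\beta\ge0$. For all $L,r\ge1$ and $s>0$, with $\varepsilon_r(s)$ as in (11),
$$\int_0^s\mathrm E\big(\Phi^u-\Phi_r^u\big)^2\,\frac{du}u\le2\,\varepsilon_r(s). \tag{13}$$

*Proof:* Let $e_r(u)$ be the minimum mean-square error of $M_0$ given $(Y_j)_{|j|<r}$, and let $e(u)$ be that given the whole field. Then $1\ge e_r\downarrow e$. By (12) and orthogonality,
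$$\mathrm E(\Phi^u-\Phi^u_r)^2=u\,\big(e_r(u)-e(u)\big).$$

Let $I_N=I(M_{\Lambda_N};Y_{\Lambda_N})$ at ratio $s$. By [23], $2I_N$ is the integral over $u\in[0,s]$ of the sum over $i\in\Lambda_N$ of the minimum mean-square errors of $M_i$ given $Y_{\Lambda_N}$.

For $N=r$, each of these errors is at least $e_r(u)$, so $2I_r\ge r^d\int_0^se_r$. For any fixed $R$ and large $N$, all but a vanishing fraction of the errors are at most $e_R(u)$. Letting $R\to\infty$, we obtain $\limsup_N2I_N/N^d\le\int_0^se$.

When $r$ divides $N$, the noise entropies cancel and $T(N,r)=(N/r)^dI_r-I_N$. Dividing by $N^d$, letting $N\to\infty$, and using (11) gives $\int_0^s(e_r-e)\le2\varepsilon_r(s)$. This is (13). ∎

Along a subsequence of scales, the average over $u$ can be removed.

*Corollary 2:* Let $d\ge2$. Every sequence of pairs $(\beta_j,L_j)$ with $\beta_j\le\beta_c$ has a subsequence with the following two properties, for all $u>0$ outside a countable set. First, for each $r$, the functions $y\mapsto\Phi^{u}_{r,j}(y)$ converge pointwise as $j\to\infty$. Second,
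$$\lim_{r\to\infty}\ \sup_j\ \mathrm E\big(\Phi^u_j-\Phi^u_{r,j}\big)^2=0 .$$

*Proof:* The $M_i$ are centered with unit variance, so their finite-dimensional laws converge along a subsequence. For fixed $y$, the conditional mean in (12) is a ratio of expectations of bounded continuous functions of $M_\Lambda$, and the limit of the denominator is positive. This gives the first property.

The functions $e_{r,j}$ and $e_j$ are nonincreasing in $u$, with values in $[0,1]$. By Helly's theorem and a diagonal argument, we may assume that they converge pointwise to functions $e_r^*$ and $e^*$. By (13), $\lim_re_r^*=e^*$ almost everywhere. Both sides are monotone, so they agree outside a countable set.

For $u$ outside that set, $\lim_r\lim_j(e_{r,j}-e_j)(u)=0$. For each fixed $j$, the difference also decreases to zero as $r\to\infty$. The convergence is therefore uniform in $j$. ∎

### C. A Model on a Tree for All Resolutions at Once

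Let $Y^0=X$. For $k\ge1$, let $Y^k_i$ be the average of its $2^d$ children in $Y^{k-1}$, plus an independent Gaussian noise of variance $\sigma_k^2$. Assume that
$$\sigma_k^2\ge V_{2^k}/(s\,4^{dk}),$$
that is, at least $1/s$ times the variance of a block average at that level. Restrict level $k$ to $\Lambda_{N_k}$, where $N_k=2^{k_0-k}$ and $0\le k\le k_0$.

Fix an even $r$ and divide each level into cells. The set $f(a)$ of fathers of the sites of a cell $a$ lies in a single cell of the next level, so the cells form a tree. Define a law $Q$ from the top down. The root receives its true law. Each other cell $a$ of level $k$ is then drawn from the true conditional law of $Y^k_a$ given $Y^{k+1}_{f(a)}$.

The law $Q$ is an MRF on a tree, with at most $r^d$ coordinates per node. Its restriction to the levels $\ge k$ is a model of the same kind. Once its kernels are known, it is simulated in one pass, without relaxation.

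*Corollary 3:* Let $d\ge2$ and $\beta\ge0$. Under $Q$, every cell of every level has its true law. Moreover, let $P^{\ge k}$ and $Q^{\ge k}$ be the true and the tree laws of the levels $k,\dots,k_0$. Then, with $C_*$ enlarged if necessary,
$$D(P^{\ge k}\|Q^{\ge k})\le2\,N_k^d\,\varepsilon_r(s)\qquad\text{for every }k\le k_0 .$$

*Proof:* The first assertion follows by induction from the root.

Under $P$ the levels form a Markov chain. The relative entropy is thus the sum, over $k\le l<k_0$, of the mean relative entropies of $P(Y^l\mid Y^{l+1})$ with respect to $\prod_aP(Y^l_a\mid Y^{l+1}_{f(a)})$. By the chain rule, the $l$th term is at most the relative entropy of the law of $(Y^l,Y^{l+1})$ with respect to the product of the laws of the pairs $(Y^l_a,Y^{l+1}_{f(a)})$. Both of these laws produce $Y^{l+1}$ from $Y^l$ by the same kernel. Their relative entropy therefore equals $T(N_l,r)$ for the field $Y^l$.

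For $l\ge1$, $Y^l$ is a Gaussian transform of $X$ with $L=2^l$ and noise variance at least $\sigma_l^2$, so (11) applies. For $l=0$, use part 2) of Proposition 1 with $L=1$. Finally, $\sum_{l\ge k}N_l^d\le2N_k^d$. ∎

In particular, the error per site does not accumulate with the number of levels.

### D. Subsampling Outside the Ising Class

For the planar Ising field, Proposition 2 covers subsampling uniformly in $L$ and in $\beta\le\beta_c$. No such bound holds over all homogeneous binary MRF's with the eight-neighborhood system. The example is a noisy version of Ledrappier's three-dot field [30].

*Proposition 3:* For every odd $L$, there is a homogeneous positive binary MRF $X$ on $\mathbb Z^2$, with the eight-neighborhood system, whose subsampling $Y_i=X_{Li}$ has the following property. For all large $N$, every Gibbs law $Q$ on $\Lambda_N$ whose potentials have supports of diameter less than $L$ satisfies $D(P_N\|Q)\ge N^2/2$.

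*Proof:* Work modulo $2$. Let $X$ be the stationary chain of uniformly distributed rows defined by
$$X_{a,b+1}=X_{a,b}+X_{a+1,b}+\eta_{a,b},$$
where the $\eta_{a,b}$ are independent Bernoulli variables of parameter $p\in(0,1)$. This is a Gibbs field with a three-site interaction. Choose $p$ so that $2L^2h(p)\le1/10$.

The array $Y_{\Lambda_N}$ is determined by $2NL$ spins of row $0$ and $2N^2L^2$ of the variables $\eta$. Hence
$$H(Y_{\Lambda_N})\le2NL\log2+N^2/10 .$$

For $a,b\ge0$, the variable $Y_{(a,b)}$ is a linear form in row $0$, plus noise independent of that row. The form has generating polynomial $z^{La}(1+z)^{Lb}$. Let $\Bbbk$ be the algebraic closure of $\mathbb F_2$. Since $L$ is odd, $(1+z)^L$ has $L$ distinct conjugates $(1+\zeta z)^L$, $\zeta^L=1$, over $\Bbbk(z^L)$. The polynomials with $0\le a,b<L$ are therefore linearly independent. It follows that $Y$ is uniform on every $L\times L$ window.

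Consequently $-\log Q$ has the same mean under $P_N$ as under the uniform law, and that mean is at least $N^2\log2$. Subtracting $H(Y_{\Lambda_N})$ proves the claim. ∎

## V. Conclusion

Coarsening an MRF generally produces a complete minimal graph. For the zero-field Ising ferromagnet under soft transformations or threshold rules, the dependence beyond a fixed radius nevertheless carries little information per site, whatever the block size. This remains true at the critical point in every dimension $d\ge2$. A single neighborhood can thus be used at all resolutions, with an explicit error bound. The kernels may depend on the resolution, and they are given by marginals of fixed dimension rather than in closed form.

Several questions remain open. The logarithm in dimension three comes from the sum $\sum_jj^{-1}$ in Theorem 2, and would disappear under any power improvement of (F4). We have not obtained uniformity as $\beta$ decreases to $\beta_c$, nor Theorem 4 at each individual noise level. At the critical point in dimension $d\ge3$, the proofs require kernels that depend on the block sum, which excludes iterated nonlinear rules. Finally, it is not known to us whether the coarse interactions of the critical three-dimensional model decay exponentially for typical configurations, uniformly in the scale.
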